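\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers, square]{natbib}
\usepackage[letterpaper, margin=1.2truein]{geometry}

\newtheorem{thm}{Theorem}[section]

\title{Pivotal Workers and the Exact Exponent for Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Lu and Zhou proved that the minimax error of aggregating the labels of $m$ workers in the Dawid-Skene model is $\exp(-(1+o(1))mI(\pi))$, where $I(\pi)$ is the average Chernoff information. We give a short proof by counting pivotal workers, those who can overturn the decision on their own. The lower bound uses only the intermediate value theorem and a union bound. It involves no derivative, no moment, and no concentration inequality or limit theorem. The proof needs just one of the three original assumptions. It also determines the logarithm of the error, for every $m$, to within $\log(4m/\rho_m)$, where $\rho_m$ is the smallest entry of the confusion matrices. This remainder has the best possible order.
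\end{abstract}

\section{Introduction}

Labels bought from a crowd are cheap and unreliable, so each item is usually shown to several workers whose answers are then combined. The standard model for such data goes back to Dawid and Skene \cite{ds}. Its basic statistical question is how fast the error of the best aggregation rule decreases as workers are added.

Early answers, such as \cite{gz,bk}, identified the exponent up to a constant factor. Gao, Lu and Zhou \cite{glz} identified it exactly. Their upper bound is a direct application of Chernoff's inequality \cite{chernoff}, and nearly all of their work goes into the lower bound, where they tilt the data distribution and prove a central limit theorem for the log-likelihood ratio. Shorter versions of that argument are known. The limit theorem can be replaced by Chebyshev's inequality, following Shannon, Gallager and Berlekamp \cite{sgb}, or by Jensen's inequality, as Kontorovich and Avital \cite{ka} do for symmetric binary workers. All these versions have to center the log-likelihood ratio and then control its fluctuations.

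\paragraph{Main Contribution.} We prove the theorem of \cite{glz} without studying the log-likelihood ratio. We move the data distribution continuously from one class to another, and stop when the aggregation rule gives each answer with probability $1/2$. At that point some worker is pivotal with probability at least $1/(2m)$. But a pivotal worker can cause a mistake, whichever class is the true one. These observations make up the entire lower bound, and they sharpen the remainder in the exponent from order $\sqrt m\,|\log\rho_m|$ to $\log(4m/\rho_m)$. \\

Section \ref{sec:setting} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:disc} compares the argument with earlier ones and examines its sharpness. Complete proofs, which rely on none of the cited results, are in Section \ref{sec:proof}.

\section{Problem Setting}\label{sec:setting}

We use the notation of \cite{glz}. Each of $n$ items has an unknown label $y_j\in[k]=\{1,\dots,k\}$, where $k\ge2$. Worker $i\in[m]$ reports $X_{ij}\in[k]$ for item $j$. The reports are independent, and $X_{ij}=h$ with probability $\pi^{(i)}_{gh}$ when $y_j=g$. The confusion matrices $\pi^{(i)}$ are known, and $n$, $k$ and $\pi$ may all change with $m$. The quantity of interest is the minimax risk
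\[
\mathcal M=\inf_{\hat y}\sup_{y\in[k]^n}\frac1n\sum_{j=1}^n\mathbb P_{\pi,y}(\hat y_j\ne y_j).
\]
Put $\rho_m=\min_{i,g,h}\pi^{(i)}_{gh}$. We take $\rho_m>0$, as the assumptions of \cite{glz} require. Since rows sum to one, $\rho_m\le1/k\le1/2$.

The $m$ reports on an item of class $g$ have the law $P_g(x)=\prod_{i}\pi^{(i)}_{gx_i}$ on $[k]^m$. For $t\in[0,1]$, let
\[
Z_{gh}(t)=\sum_{x\in[k]^m}P_g(x)^{1-t}P_h(x)^t=\prod_{i=1}^m\sum_{l=1}^k\big(\pi^{(i)}_{gl}\big)^{1-t}\big(\pi^{(i)}_{hl}\big)^t.
\]
The average Chernoff information $I(\pi)$ of \cite{glz} is given by
\begin{equation}\label{eq:I}
e^{-mI(\pi)}=\max_{g\ne h}\,\min_{0\le t\le1}Z_{gh}(t).
\end{equation}
It is nonnegative because $Z_{gh}(0)=1$. Throughout, $(a,b)$ is a pair of classes attaining the maximum in (\ref{eq:I}).

\section{Main Results}\label{sec:main}

The first theorem is a finite-sample form of the exact exponent.

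\begin{thm}\label{thm:main}
For all $m,n\ge1$ and $k\ge2$,
\begin{equation}\label{eq:finite}
\frac{\rho_m}{4m}\,e^{-mI(\pi)}\;\le\;\mathcal M\;\le\;(k-1)\,e^{-mI(\pi)}.
\end{equation}
In particular, if $|\log\rho_m|=o(\sqrt m\,I(\pi))$ as $m\to\infty$, then
\begin{equation}\label{eq:rate}
\mathcal M=\exp\big(-(1+o(1))mI(\pi)\big).
\end{equation}
\end{thm}

This contains the main theorem of Gao, Lu and Zhou \cite[Theorem 3.1]{glz}. They obtain (\ref{eq:rate}) under the same condition together with two more: $\log k=o(mI(\pi))$ and $|\log\rho_m|=o(\rho_m|\mathcal A_{0.01}|^{1/2})$. Here $\mathcal A_{0.01}$ is the set of workers with $\pi^{(i)}_{aa}\ge1.01\,\pi^{(i)}_{ab}$ and $\pi^{(i)}_{bb}\ge1.01\,\pi^{(i)}_{ba}$.

They also treat the one-coin model, in which $k=2$ and worker $i$ is correct with probability $p_i$ on either class. There $Z_{12}$ is convex and symmetric about $t=1/2$, so $e^{-mI(\pi)}=\prod_i2\sqrt{p_i(1-p_i)}$. Using the symmetry, they weaken the assumptions to $|\log\rho_m|=o(mI(\pi))$ \cite[Corollary 3.1]{glz}. Applying our argument to groups of workers gives this improvement for arbitrary confusion matrices. Let
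\[
c_m=-\log\,\min_{i\in[m]}\,\min_{0\le t\le1}\sum_{l=1}^k\big(\pi^{(i)}_{al}\big)^{1-t}\big(\pi^{(i)}_{bl}\big)^t
\]
be the largest Chernoff information between $a$ and $b$ held by a single worker.

\begin{thm}\label{thm:group}
For all $m,n\ge1$ and $k\ge2$,
\[
\mathcal M\ge\frac{e^{-1-c_m}}{8(1+mI(\pi))}\,e^{-mI(\pi)}.
\]
Hence (\ref{eq:rate}) holds if $c_m+\log k=o(mI(\pi))$, and in particular if $|\log\rho_m|=o(mI(\pi))$.
\end{thm}

Thus, for fixed $k$, the exponent is exact whenever the total information diverges and no worker holds a noticeable share of it. Theorem \ref{thm:group} is a supplement and plays no part in the proof of Theorem \ref{thm:main}.

\section{Discussion}\label{sec:disc}

\subsection{Relation to Earlier Proofs}

Like the earlier proofs, ours uses the classical tilted distributions $R_t\propto P_a^{1-t}P_b^t$. The earlier proofs go on to analyze $S=\log(P_b/P_a)$ in four stages:
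\begin{enumerate}
\item express the error of the best test through $S$, by the Neyman-Pearson lemma;
\item show that $S$ is centered under $R_{t_0}$, where $t_0$ minimizes $Z_{ab}$, which in general means checking that $t_0$ is interior and differentiating there;
\item bound the variance $\sigma^2$ of $S$ under $R_{t_0}$;
\item turn these two moments into a lower bound on the error, by a change of measure.
\end{enumerate}
The last stage uses Lindeberg's theorem in \cite{glz} and Chebyshev's inequality in \cite[Theorem 5]{sgb}. The shortest version we know uses the Jensen and Cauchy-Schwarz inequalities, as in \cite[Theorem 4]{ka} for the one-coin model. The result is always a bound of the form $\exp(-mI(\pi)-O(1+\sigma))$, with $\sigma\le\sqrt m\,|\log\rho_m|$; see \cite{bal} for a recent statement for general products. In particular, the fact that the assumption on $\mathcal A_{0.01}$ can be dropped already follows from \cite{sgb}. Zhou and Li \cite{zl} refine the last stage by normal approximation. They find the testing error up to constant factors, under a third-moment condition and a lower bound on $t_0(1-t_0)\sigma$.

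Our lower bound skips this analysis. It applies to any test, so the best one need not be identified. It lets the test choose $t$, and (\ref{eq:I}) enters only through the inequality $Z_{ab}(t)\ge e^{-mI(\pi)}$, which holds for every $t$. There is then no optimality condition to derive and no random sum to control. The loss is the factor $m$ from a union bound and the factor $\rho_m$ from one report.

The ingredients come from elsewhere. Pivotal coordinates along a family of product measures are a standard tool for threshold phenomena, going back to Margulis \cite{margulis}. Inequality (\ref{eq:someone}) below is the familiar fact that a balanced decision has an influential voter \cite{bl}. It is a weak form of the Efron-Stein inequality \cite{es}, and we prove it by the usual hybrid argument. Paying a factor $\rho_m$ to alter a coordinate is a device from the blowing-up method of Ahlswede, G\'acs and K\"orner \cite{agk}; see \cite[Lemma 1.2]{lhv}. The upper bound and the reduction to one item are standard and essentially as in \cite{glz}. Our contribution is to combine these into a proof of the Chernoff lower bound, which we have not seen done before.

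\subsection{Sharpness}

Consider the one-coin model with $m$ odd and $p_i=1-\rho$ for all $i$, where $\rho\le1/4$. Since $\binom ml\le2^m/\sqrt m$ and $\rho/(1-\rho)\le1/3$, majority voting shows that
\[
\mathcal M\le\sum_{l>m/2}\binom ml\rho^l(1-\rho)^{m-l}
\le\frac32\cdot\frac{2^m}{\sqrt m}\,\rho^{\frac{m+1}2}(1-\rho)^{\frac{m-1}2}
\le\sqrt{\frac{3\rho}{m}}\;e^{-mI(\pi)}.
\]
A remainder of order $\log(m/\rho_m)$ in the exponent is therefore unavoidable in general.

Next take $p_1=1-\rho_m$ with $\rho_m\to0$, and $p_i=1/2$ for $i\ge2$. Following the first worker gives $\mathcal M\le\rho_m$, while $e^{-mI(\pi)}\sim2\sqrt{\rho_m}$, so (\ref{eq:rate}) fails. Hence $o$ cannot be replaced by $O$ in either condition of Theorem \ref{thm:group}.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $I=I(\pi)$. Maximum likelihood gives the upper bound. For the lower bound we pass to a single item, find a distribution under which the test is undecided, and estimate from both sides the chance that a worker is pivotal.

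\paragraph{Upper Bound.} Let $\hat y_j$ maximize $P_h(X_{1j},\dots,X_{mj})$ over $h\in[k]$. If $y_j=g$ and $h\neq g$, then for every $t\in[0,1]$,
\[
\mathbb P_{\pi,y}(\hat y_j=h)\le\sum_{x:\,P_h(x)\ge P_g(x)}P_g(x)\le Z_{gh}(t).
\]
Minimizing over $t$ and summing over $h\ne g$ gives $\mathcal M\le(k-1)e^{-mI}$.

\paragraph{Lower Bound.} Put $P=P_a$ and $Q=P_b$, and let $D\subseteq[k]^m$ minimize $\epsilon=P(D)+Q(D^c)$. Draw the true labels independently and uniformly from $\{a,b\}$, and consider any estimator $\hat y_j$. Condition on the reports for the other items and on any internal randomness, all of which are independent of item $j$. The estimator then answers $b$ on a fixed set $D'\subseteq[k]^m$, so it errs with probability at least $\frac12P(D')+\frac12Q(D'^c)\ge\epsilon/2$. Hence $\mathcal M\ge\epsilon/2$, and it suffices to prove
\begin{equation}\label{eq:goal}
\epsilon\ge\frac{\rho_m}{2m}\,e^{-mI}.
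\end{equation}
We may assume $\epsilon<1/2$, as otherwise (\ref{eq:goal}) is trivial.

\medskip\noindent\emph{Step 1: make the test undecided.} For $t\in[0,1]$, let $R_t=P^{1-t}Q^t/Z_{ab}(t)$. This is a product distribution on $[k]^m$, and $R_t\le e^{mI}(P+Q)$ by (\ref{eq:I}). Since
\[
R_0(D)=P(D)<\tfrac12<Q(D)=R_1(D),
\]
by continuity we can fix $t$ with $R_t(D)=1/2$.

\medskip\noindent\emph{Step 2: some worker is often pivotal.} Let $E_i$ be the set of $x$ whose membership in $D$ can be changed by altering $x_i$ alone. Draw $U$ and $V$ independently from $R_t$, and turn $U$ into $V$ one coordinate at a time:
\[
H_i=(V_1,\dots,V_i,U_{i+1},\dots,U_m),\qquad 0\le i\le m.
\]
Every $H_i$ has law $R_t$. With probability $1/2$, exactly one of $U$ and $V$ lies in $D$. In that case some step changes the membership, so $H_i\in E_i$ for some $i\in[m]$. By the union bound,
\begin{equation}\label{eq:someone}
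R_t(E_i)\ge\frac1{2m}\quad\mbox{for some } i.
\end{equation}

\medskip\noindent\emph{Step 3: a pivotal worker causes mistakes.} The event $E_i$ depends only on the reports of the other workers. When it occurs, some report of worker $i$ leads into $D$ and another leads into $D^c$. Each of these has probability at least $\rho_m$ under either class. Thus $P(D)\ge\rho_mP(E_i)$ and $Q(D^c)\ge\rho_mQ(E_i)$. For the worker in (\ref{eq:someone}) we obtain
\[
\epsilon\;\ge\;\rho_m\big(P(E_i)+Q(E_i)\big)\;\ge\;\rho_m\,e^{-mI}R_t(E_i)\;\ge\;\frac{\rho_m}{2m}\,e^{-mI}.
\]
This proves (\ref{eq:goal}), and with it (\ref{eq:finite}).

\medskip
Finally, since $k\le1/\rho_m$ and $|\log\rho_m|\ge\log2$, the bounds (\ref{eq:finite}) give
\[
|\log\mathcal M+mI|\le\log(4m/\rho_m)=O\big(\sqrt m\,|\log\rho_m|\big).
\]
The right side is $o(mI)$ when $|\log\rho_m|=o(\sqrt m\,I)$, which is (\ref{eq:rate}).
\end{proof}

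\subsection{Proof of Theorem \ref{thm:group}}

\begin{proof}
Keep the notation above. Since $\mathcal M\ge\epsilon/2$, we may again assume $\epsilon<1/2$ and fix $t$ as in Step 1. For $B\subseteq[m]$, let $P_B$, $Q_B$ and $R_B$ be the marginals of $P$, $Q$ and $R_t$ on the coordinates in $B$. Then $R_B=P_B^{1-t}Q_B^t/z_B$, where
\[
z_B=\prod_{i\in B}z_i,\qquad z_i=\sum_{l=1}^k\big(\pi^{(i)}_{al}\big)^{1-t}\big(\pi^{(i)}_{bl}\big)^t.
\]
The weighted arithmetic-geometric mean inequality gives $z_i\le1$. So the numbers $-\log z_i$ lie in $[0,c_m]$, and their sum is $-\log Z_{ab}(t)\le mI$. Split $[m]$ into consecutive groups, closing a group as soon as its sum reaches $1$ or the workers run out. There are at most $1+mI$ groups, and each satisfies $z_B\ge e^{-1-c_m}$.

Now turn $U$ into $V$ one group at a time. With probability $1/4$ we have $U\in D$ and $V\notin D$, and then some step exits $D$. For a group $B$ and $v\in[k]^B$, write $x^v$ for $x$ with its coordinates in $B$ overwritten by $v$, and let $F_B=\{(x,v):x\in D,\ x^v\notin D\}$. The step at $B$ exits $D$ with probability
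\[
(R_t\otimes R_B)(F_B)\le\frac{(P\otimes P_B)(F_B)+(Q\otimes Q_B)(F_B)}{Z_{ab}(t)\,z_B}\le\frac{P(D)+Q(D^c)}{Z_{ab}(t)\,z_B}.
\]
The first inequality is $u^{1-t}w^t\le u+w$, applied pointwise. The second holds because $x$ has law $P$ under $P\otimes P_B$, and $x^v$ has law $Q$ under $Q\otimes Q_B$. Summing over the groups yields
\[
\tfrac14\le(1+mI)\,e^{mI+1+c_m}\,\epsilon,
\]
and the stated bound follows from $\mathcal M\ge\epsilon/2$.

If $c_m+\log k=o(mI)$, then $mI\to\infty$ because $k\ge2$. This bound and the upper bound in (\ref{eq:finite}) then give (\ref{eq:rate}). The last claim holds because $c_m$ and $\log k$ are both at most $|\log\rho_m|$.
\end{proof}

\end{document}
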